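\documentclass[a4paper,12pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\def\R{\mathbb{R}}
\def\Ri{\mathbb{R}\cup\{+\infty\}}
\def\N{\mathbb{N}}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{The critical dimension for simultaneous perturbed minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the members of every Lipschitz family of minimization problems on a bounded subset of $\ell_q$, $1<q<\infty$, can be made solvable by one and the same small linear perturbation if and only if the compact set of parameters has zero Hausdorff measure in dimension $1/(q-1)$. No convexity is assumed. For affine families the exact condition is that there are fewer than $2/(q-1)$ parameters. In particular, in $\ell_2$ every point of a generic line with a given direction has a nearest point in a given closed set, and the same statement for planes is false.
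\end{abstract}

\section{Introduction}\label{sec:intro}

A variational principle makes a minimization problem solvable by a small perturbation. When the problem depends on a parameter, one would like a single perturbation to serve for all values of the parameter. The Baire Category Theorem takes care of countably many values, but it does not reach a continuum of them.

The parametric principles of Georgiev~\cite{G}, Deville and Proch\'azka~\cite{DP} and Vesel\'y~\cite{V} rely on convexity, and their perturbations depend on the parameter. Topalova and Zlateva~\cite{TZ1} proposed to look for a method that works for a compact set of parameters without convexity, and they settled the case of a convergent sequence. In~\cite{TZ2} they allow any complete separable metric space of parameters and obtain minima on a dense $G_\delta$ subset of it. They also show that a continuous choice of minima for all parameters is impossible in general. The more basic question remains: when can one perturbation give a minimum for \emph{every} parameter?

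We answer this question for linear perturbations, that is, for Stegall's principle~\cite{St}, in the classical reflexive spaces. The answer is a sharp bound on the size of the parameter set, and the bound depends on the geometry of the space.

Throughout, spaces are real, $X$ is a nonempty closed bounded subset of a Banach space $E$, and $f:X\to\Ri$ is called \emph{admissible} if it is proper, lower semicontinuous and bounded below. As in~\cite{TZ0}, $f$ is \emph{well-posed modulus compact} (wpmc) if each minimizing sequence has a subsequence converging to a point of minimum. A family $(f_t)_{t\in T}$ of admissible functions, indexed by a metric space $(T,\rho)$, is \emph{Lipschitz} if for some $L>0$
$$
f_t(x)\le f_s(x)+L\rho(t,s),\quad\forall x\in X,\ \forall s,t\in T.
$$
A property is \emph{generic} if it holds on a dense $G_\delta$ set, and $\mathcal H^d$ is the $d$-dimensional Hausdorff measure.

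\begin{thm}\label{thm:main}
Let $E=\ell_q$, $1<q<\infty$, and let $T$ be a nonempty compact metric space. The following are equivalent.
\begin{itemize}
\item[(i)] $\mathcal H^{1/(q-1)}(T)=0$.
\item[(ii)] For every $X$ and every Lipschitz family $(f_t)_{t\in T}$ on $X$, a generic $g\in E^*$ makes all the functions $f_t+g$, $t\in T$, wpmc.
\item[(iii)] For every $X$ and every Lipschitz family $(f_t)_{t\in T}$ on $X$, there are $g\in E^*$ of arbitrarily small norm such that all the functions $f_t+g$, $t\in T$, attain their minimum.
\end{itemize}
The same holds for $E=L_q[0,1]$, with $q$ replaced by $\max\{q,2\}$ in (i).
\end{thm}

Statement (ii) includes the convergence of minima in the following form. If $t_j\to t$ and $x_j$ minimizes $f_{t_j}+g$, then $(x_j)$ is a minimizing sequence for $f_t+g$, so a subsequence converges to a point of minimum of $f_t+g$.

When the parameter enters linearly, the critical dimension doubles.

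\begin{thm}\label{thm:affine}
Let $E=\ell_q$, $1<q<\infty$, and let $V\subset E^*$ be a subspace of finite dimension $n\ge1$.
\begin{itemize}
\item[(a)] If $n<2/(q-1)$, then for every $X$ and every admissible $f$ on $X$, a generic $g\in E^*$ makes all the functions $f+v+g$, $v\in V$, wpmc.
\item[(b)] If $n\ge2/(q-1)$, then there are $X$ and an admissible $f$ on $X$ such that for every $g\in E^*$ of sufficiently small norm, some $f+v+g$, $v\in V$, has no minimum.
\end{itemize}
\end{thm}

We give two applications. Ste\v ckin~\cite{S} proved that a generic point of a Hilbert space has a unique nearest point in a given closed set, and the exceptional set is even $\sigma$-porous~\cite{DMP}; see~\cite{K} for a survey. The existence of nearest points turns out to extend to whole lines, and no further.

\begin{thm}\label{thm:nearest}
(a) Let $S\subset\ell_2$ be nonempty and closed and let $0\ne v\in\ell_2$. For generic $y\in\ell_2$, every point of the line $y+\R v$ has one or two nearest points in $S$, and all but countably many have exactly one.

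(b) For each two-dimensional subspace $V\subset\ell_2$ there is a nonempty closed $S\subset\ell_2$ such that, in every plane parallel to $V$, the points having a nearest point in $S$ lie in a set of finite area.
\end{thm}

\begin{thm}\label{thm:frechet}
Let $1<p<\infty$ and $0\ne v\in\ell_p$.

(a) If $p>3/2$ and $h:\ell_p\to\R$ is continuous and convex, then for generic $y$ the function $h$ is Fr\'echet differentiable at all but countably many points of $y+\R v$.

(b) If $p\le3/2$, there is a continuous convex $h:\ell_p\to\R$ whose points of Fr\'echet differentiability meet every line parallel to $v$ in a set of finite length.
\end{thm}

For comparison, a continuous convex function on $\ell_p$ is Fr\'echet differentiable outside a set which is $\sigma$-porous~\cite{PZ} and $\Gamma$-null~\cite{LP}, although on $\ell_2$ its points of differentiability may form an Aronszajn null set~\cite{MM}. The closest precedent we know for a dimension threshold governed by asymptotic smoothness is due to Lindenstrauss, Preiss and Ti\v ser~\cite{LPT}, who study when a $\sigma$-porous set is null on a generic $n$-dimensional $C^1$ surface. Here the surface may only be translated, and a minimum is required at each of its points. The thresholds are different too: in~\cite{LPT} dimension two is a positive case for $\ell_2$.

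Section~\ref{sec:lem} constructs the convex function behind all our counterexamples and contains a lemma on subdifferentials along lines. Section~\ref{sec:abstract} develops the perturbation method for a general class of spaces and families. The theorems are proved in Section~\ref{sec:proof}, which ends by relating them to the perturbation spaces of~\cite{TZ1}.

\section{Lemmata}\label{sec:lem}

In this section $1<p<\infty$ and $1/p+1/q=1$. We write $(e_k)$ for the unit vectors of both $\ell_p$ and $\ell_q$. Our first aim is a convex function on $\ell_p$ such that, for all but a controlled set of indices $k$, deleting the coordinates $y_k,y_{k+1},\dots$ lowers its value by at least $|y_k|$. It will be obtained by iterating a function of two variables.

Let $\varphi(x):=\sqrt x/(1+\sqrt x)$, which is increasing and concave on $[0,\infty)$. For $\kappa\in(0,1]$, $a>0$ and $\tau\ge0$ set
$$
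F(a,\tau):=\tau+a^p+\kappa a^p\left(1+\kappa\,\varphi\Big(\frac{\tau+a^p}{a}\Big)\right),\qquad F(0,\tau):=\tau .
$$
Then $F$ is continuous, it is concave in $\tau$, and
\begin{equation}\label{eq:F-bounds}
\tau+a^p\le F(a,\tau)\le\tau+3a^p .
\end{equation}
For $a>0$ we have
\begin{equation}\label{eq:F-der}
\partial_\tau F(a,\tau)=1+\kappa^2a^{p-1}\varphi'\Big(\frac{\tau+a^p}{a}\Big)\ge1 .
\end{equation}

\begin{lem}\label{lem:M}
Let $1<\theta<p$. If $\kappa$ is small enough, then $M(a,\sigma):=F(a,\sigma^\theta)^{1/\theta}$ is convex on $[0,\infty)^2$ and nondecreasing in each variable.
\end{lem}

\begin{proof}
On the convex set $G:=\{(a,s):a>0,\ s\ge a^{p/\theta}\}$ consider
$$
\alpha:=a^ps^{-\theta}\in(0,1],\quad \beta:=\varphi(s^\theta/a)\in(0,1),\quad
N(a,s):=s\big(1+\kappa\alpha(1+\kappa\beta)\big)^{1/\theta}.
$$
Since $(1+x)^{1/\theta}=1+x/\theta+x^2\psi(x)$ with $\psi$ smooth on $(-1,\infty)$, we can write
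$$
N=s+\frac\kappa\theta\,s\alpha+\kappa^2s\alpha\,\Theta(\kappa,\alpha,\beta),
$$
where $\Theta$ is smooth on a neighbourhood of $[0,1]^3$. The operators $a\partial_a$ and $s\partial_s$ send $\alpha$ to constant multiples of $\alpha$, and $\beta$ to constant multiples of $\beta(1-\beta)$. As $s\alpha=a^ps^{1-\theta}$, it follows that
$$
\begin{pmatrix}a^2N_{aa}&asN_{as}\\ asN_{as}&s^2N_{ss}\end{pmatrix}
=\frac{\kappa s\alpha}{\theta}\left[\begin{pmatrix}p(p-1)&p(1-\theta)\\ p(1-\theta)&\theta(\theta-1)\end{pmatrix}+O(\kappa)\right]
$$
uniformly on $G$. The constant matrix has positive diagonal and determinant $p(\theta-1)(p-\theta)>0$. Hence $N$ is convex on $G$ for small $\kappa$.

The function $N$ increases in $s$, because $N^\theta=s^\theta+\kappa a^p(1+\kappa\beta)$. For $a>0$,
$$
M(a,\sigma)=N\big(a,(\sigma^\theta+a^p)^{1/\theta}\big).
$$
The second argument is the $\ell_\theta$-norm of $(\sigma,a^{p/\theta})$, so it is convex in $(a,\sigma)$. Thus $M$ is convex for $a>0$, and by continuity on $[0,\infty)^2$. It clearly increases in $\sigma$. It is nondecreasing in $a$, being convex with $M(a,\sigma)\ge\sigma=M(0,\sigma)$.
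\end{proof}

For $H:\ell_p\to\R$ we write $H_n(y):=H(y_1,\dots,y_n,0,0,\dots)$, $n\ge0$, and
$$
J_K(y):=\{k\in\N:\ H(y)-H_{k-1}(y)<K|y_k|\}.
$$

\begin{lem}\label{lem:H}
There is a continuous convex function $H:\ell_p\to\R$ such that
\begin{equation}\label{eq:H-bounds}
0\le H_n(y)\le H(y)\le\tfrac12\|y\|^p,\quad\forall y\in\ell_p,\ \forall n\ge0,
\end{equation}
and for each $K\ge1$ there is $C_K<\infty$ with
\begin{equation}\label{eq:H-sum}
\sum_{k\in J_K(y)}|y_k|^{p-1}\le C_K,\quad\forall y\in\ell_p .
\end{equation}
\end{lem}

\begin{proof}
It is enough to obtain \eqref{eq:H-bounds} with $3$ in place of $1/2$, and then to divide $H$ by $6$. Fix $\theta$ and $\kappa$ as in Lemma~\ref{lem:M}, and define $H_0:=0$,
$$
H_n(y):=F\big(|y_1|,F(|y_2|,\dots F(|y_n|,0)\dots)\big).
$$
The function $H_n^{1/\theta}$ is the same composition with $M$ in place of $F$. So it is convex, and then so is $H_n$. By \eqref{eq:F-bounds}, $H_n(y)\le H_{n+1}(y)\le3\|y\|^p$, and $H_{n+1}(y)=H_n(y)$ if $y_{n+1}=0$. Therefore $H:=\lim_nH_n$ is convex and bounded on bounded sets, hence continuous, and the two meanings of $H_n$ agree.

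To prove \eqref{eq:H-sum}, fix $y$, $K$ and $n$. Put $\tau_{n+1}:=0$, $\lambda_1:=1$, and for $k\le n$
$$
\tau_k:=F(|y_k|,\tau_{k+1}),\qquad \lambda_{k+1}:=\lambda_k\,\partial_\tau F(|y_k|,\tau_{k+1})\ge\lambda_k .
$$
The function $F(|y_1|,\cdot)\circ\dots\circ F(|y_{k-1}|,\cdot)$ is concave. Its values at $0$ and at $\tau_k$ are $H_{k-1}(y)$ and $H_n(y)$, and its derivative at $\tau_k$ is $\lambda_k$. So
$$
H(y)-H_{k-1}(y)\ge H_n(y)-H_{k-1}(y)\ge\lambda_k\tau_k\ge\lambda_k(\tau_{k+1}+|y_k|^p).
$$
Let $k\in J_K(y)$, $k\le n$. Then $a:=|y_k|>0$, and the above gives
$$
\frac{\tau_{k+1}+a^p}{a}<\frac K{\lambda_k}\le K,\qquad a^{p-1}\lambda_k<K .
$$
For $0<x\le K$ we have $\varphi'(x)\ge1/(8K\sqrt x)$. With $\gamma:=\kappa^2/(8K^{3/2})$, \eqref{eq:F-der} yields
$$
\lambda_{k+1}\ge\lambda_k(1+b),\quad\text{where } b:=\gamma a^{p-1}\sqrt{\lambda_k}\le1 .
$$
Since $1-(1+b)^{-1/2}\ge b/4$ on $[0,1]$, we get
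$$
\lambda_k^{-1/2}-\lambda_{k+1}^{-1/2}\ge\frac\gamma4\,|y_k|^{p-1}.
$$
The differences on the left are nonnegative for all $k\le n$, and their sum is at most $1$. As $n$ was arbitrary, \eqref{eq:H-sum} holds with $C_K=4/\gamma$.
\end{proof}

From now on $H$ is the function given by Lemma~\ref{lem:H}.

\begin{lem}\label{lem:A}
Let $T$ be a nonempty separable metric space, and let $D$ be either $\ell_p$ or its closed unit ball. There are $t_k\in T$, $c_k\ge0$ and $w_k\in\spn\{e_j:j<k\}\subset\ell_q$, $k\in\N$, such that the functions $A_k(y):=\la y,w_k\ra-c_k$ satisfy:
\begin{itemize}
\item[(a)] $A_k\le H_{k-1}$ on $\ell_p$;
\item[(b)] for each $(t,y)\in T\times D$ there are $k_1<k_2<\dots$ such that $t_{k_j}\to t$, $A_{k_j}(y)\to H(y)$ and $(w_{k_j})$ is bounded.
\end{itemize}
If $D$ is the unit ball, the whole sequence $(w_k)$ is bounded.
\end{lem}

\begin{proof}
Take a countable dense set of pairs $(t,z)\in T\times D$ with $z$ finitely supported. Choose a sequence $(t_k,z_k)$ in which each of these pairs occurs infinitely often and $z_k\in Y_k:=\spn\{e_j:j<k\}$. This can be arranged by inserting pairs with $z=0$. Let $w_k$ be a subgradient at $z_k$ of the restriction of $H$ to $Y_k$, and put
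$$
A_k(y):=H(z_k)+\la y-z_k,w_k\ra .
$$
The subgradient inequality is (a), and $c_k=-A_k(0)\ge0$. Together with \eqref{eq:H-bounds} it also gives $\|w_k\|\le(1+\|z_k\|)^p$. For (b) take $(t_{k_j},z_{k_j})\to(t,y)$ and use the continuity of $H$.
\end{proof}

The last lemma is needed only for Theorems~\ref{thm:nearest}(a) and~\ref{thm:frechet}(a). It is a variant of the classical fact that the segments on a convex surface have few directions, see~\cite{ELR}.

\begin{lem}\label{lem:sard}
Let $h$ be a continuous convex function on a separable Banach space $Y$ and let $v\in Y$. For generic $y\in Y$, the subdifferential $\partial h(y+tv)$ lies in a line for every $t\in\R$, and is a singleton for all but countably many $t$.
\end{lem}

\begin{proof}
It suffices to show that for generic $y$ the map $\la v,\cdot\ra$ is injective on each of the convex sets $\partial h(y+tv)$. Indeed, this map is constant on $\partial h(y+tv)$ whenever the convex function $t\mapsto h(y+tv)$ is differentiable at $t$.

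For $w$ in a countable dense subset of $Y$, $m\in\N$ and rationals $\alpha<\beta$, let $B$ be the set of those $y$ for which there are $t\in[-m,m]$ and $x,x'\in\partial h(y+tv)$ with
$$
\la v,x\ra=\la v,x'\ra,\quad\la w,x\ra=\alpha,\quad\la w,x'\ra=\beta .
$$
Subdifferentials being convex, these countably many sets contain every $y$ for which injectivity fails. They are closed, because $\partial h$ is locally bounded and norm-to-weak$^*$ upper semicontinuous. We check that they have empty interior.

Fix $y$, let $\psi(t,s):=h(y+tv+sw)$, and let $\psi^*$ be its Fenchel conjugate on $\R^2$. Put $\psi_1:=\psi^*(\cdot,\alpha)$ and $\psi_2:=\psi^*(\cdot,\beta)$. If $y+sw\in B$, then $(\xi,\alpha),(\xi,\beta)\in\partial\psi(t,s)$ for some $t$ and $\xi$. Hence
$$
(\beta-\alpha)s=\psi_2(\xi)-\psi_1(\xi),\qquad t\in\partial\psi_1(\xi)\cap\partial\psi_2(\xi).
$$
Apart from countably many values of $\xi$, both $\psi_1$ and $\psi_2$ are finite near such a $\xi$ and differentiable at it, and then $(\psi_2-\psi_1)'(\xi)=0$. A locally Lipschitz function of one variable maps the zeros of its derivative onto a null set. So $y+sw\notin B$ for almost all $s$.
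\end{proof}

\section{Abstract perturbation method}\label{sec:abstract}

We follow the Baire category scheme of Deville, Godefroy and Zizler~\cite{DGZ} and, as in~\cite{TZ0}, estimate the noncompactness of the sets
$$
\Omega_f(\delta):=\{x\in X:\ f(x)\le\inf f+\delta\}.
$$
Let $\chi(A)$ be the infimum of those $\eps>0$ for which $A\subset E$ can be covered by finitely many balls of radius $\eps$. What is new is the proof of density. It needs one condition on the space and one on the family.

\begin{dfn}\label{def:Ap}
Let $1<p<\infty$. A Banach space $E$ has property $(\mathrm A_p)$ if there is $C\ge1$ such that for all $g\in E^*$ and $a>0$ there is a finite dimensional subspace $Z\subset E$ with
\begin{equation}\label{eq:Ap}
\|g+u\|^p\le\|g\|^p+Ca^p\quad\text{whenever } u\in Z^\perp,\ \|u\|\le a .
\end{equation}
\end{dfn}

This is a form of asymptotic smoothness of $E^*$. The space $\ell_q$ has $(\mathrm A_p)$ for $p=q/(q-1)$: take $C=2$ and $Z=\spn\{e_1,\dots,e_m\}$ with $m$ large. A reflexive space $E$ also has $(\mathrm A_p)$ if
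$$
\|g+u\|^p+\|g-u\|^p\le2\|g\|^p+C\|u\|^p,\quad\forall g,u\in E^*.
$$
Indeed, if $Z$ contains a unit vector norming $g$, then $\|g-u\|\ge\|g\|$ for $u\in Z^\perp$. This inequality holds for Hilbert spaces with $p=2$, and for $E=L_q[0,1]$ with $p=\min\{2,q/(q-1)\}$, see~\cite{BCL}.

\begin{dfn}\label{def:cover}
A \emph{contact cover} of a family $(f_t)_{t\in T}$ of admissible functions on $X$ consists of finitely many functions $F_i:X\to\Ri$ and numbers $r_i>0$ with the following property. Whenever $f_t(x)<\infty$, there is $i$ such that $F_i(x)<\infty$ and
\begin{equation}\label{eq:contact}
F_i(z)-F_i(x)\ge f_t(z)-f_t(x)-r_i,\quad\forall z\in X .
\end{equation}
For $d>0$, the family is \emph{$d$-null} if it has contact covers with $\sum_ir_i^d$ arbitrarily small.
\end{dfn}

The index $i$ may depend on $x$ as well as on $t$. This is the source of the factor $2$ in part (b) below, whose proof borrows Minty's change of variables for monotone operators~\cite{M}.

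\begin{lem}\label{lem:null}
A family $(f_t)_{t\in T}$ of admissible functions is $d$-null in each of the following cases.
\begin{itemize}
\item[(a)] The family is Lipschitz, $T$ is compact and $\mathcal H^d(T)=0$.
\item[(b)] $T\subset\R^n$ is bounded, $n<2d$, and $f_t=f+t\cdot\xi$ with $\xi:X\to\R^n$ bounded.
\end{itemize}
\end{lem}

\begin{proof}
(a) By compactness, $T$ is covered by finitely many nonempty sets $T_i$ with $\diam T_i\le\delta_i$, where $\delta_i>0$ and $\sum\delta_i^d$ is as small as we wish. Take $t_i\in T_i$, $F_i:=f_{t_i}$ and $r_i:=2L\delta_i$.

(b) For $s\in\R^n$ let $F_s:=f+s\cdot\xi+|\xi|^2/2$, where $|\cdot|$ is the Euclidean norm. If $f$ is finite at $x$ and $z$, and $\Delta:=\xi(z)-\xi(x)$, then
\begin{align*}
\big(F_s(z)-F_s(x)\big)-\big(f_t(z)-f_t(x)\big)&=(s-t+\xi(x))\cdot\Delta+|\Delta|^2/2\\
&\ge-|s-t+\xi(x)|^2/2 .
\end{align*}
The points $t-\xi(x)$ form a bounded set, which has a $\delta$-net of $O(\delta^{-n})$ points $s$. The corresponding functions $F_s$, each with the number $\delta^2/2$, form a contact cover, and $\delta^{2d-n}\to0$ as $\delta\to0$.
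\end{proof}

The next lemma is the core of the method. We repeatedly lower the value at an approximate minimum of some badly behaved member of the family. A step may spoil what earlier steps achieved, but we show that this cannot happen too often.

\begin{lem}\label{lem:core}
Let $E$ have $(\mathrm A_p)$ with constant $C$, and let $\|x\|\le R$ on $X$. Let $(F_i,r_i)_{i=1}^m$ be a contact cover of $(f_t)_{t\in T}$ and $r:=\min_ir_i$. Then for each $\eps>0$ there is $g\in E^*$ such that
\begin{equation}\label{eq:good}
\chi\big(\Omega_{f_t+g}(r)\big)\le\eps,\quad\forall t\in T,
\end{equation}
\begin{equation}\label{eq:small}
\|g\|^{p-1}\le C\Big(\frac3\eps\Big)^p(2R+\eps)\sum_{i=1}^mr_i^{p-1}.
\end{equation}
\end{lem}

\begin{proof}
Put $a_i:=3r_i/\eps$ and $g_0:=0$. Suppose that $g_{k-1}\in E^*$ and $x_1,\dots,x_{k-1}\in X$ have been chosen. If $g_{k-1}$ satisfies \eqref{eq:good}, we stop. Otherwise fix $t$ with $\chi(\Omega_{f_t+g_{k-1}}(r))>\eps$.

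Take a finite dimensional $Z\subset E$ which contains $x_1,\dots,x_{k-1}$ and satisfies \eqref{eq:Ap} for $g_{k-1}$ and each of $a_1,\dots,a_m$. Bounded subsets of $Z$ are relatively compact, so there is
$$
x_k\in\Omega_{f_t+g_{k-1}}(r)\quad\text{with}\quad\dist(x_k,Z)>\eps .
$$
Let $i=i(k)$ be given by Definition~\ref{def:cover} for $t$ and $x_k$. From \eqref{eq:contact},
\begin{equation}\label{eq:almost}
(F_i+g_{k-1})(x_k)\le(F_i+g_{k-1})(z)+2r_i,\quad\forall z\in X .
\end{equation}
By the Hahn--Banach Theorem there is $u_k\in Z^\perp$ with $\|u_k\|\le a_i$ and $u_k(x_k)=-3r_i$. Set $g_k:=g_{k-1}+u_k$.

Suppose that $N\ge1$ steps have been made, and define $\Lambda>0$ by
$$
\Lambda^p:=C\sum_{k=1}^Na_{i(k)}^p .
$$
By \eqref{eq:Ap}, $\|g_k\|\le\Lambda$ for all $k\le N$. Fix an index $i$ which was used at the steps $k_1<\dots<k_n$, where $n=n_i\ge1$, and consider the finite numbers
$$
\beta_j:=(F_i+g_{k_j-1})(x_{k_j}),\quad j=1,\dots,n.
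$$
The functional $u_{k_j}$ equals $-3r_i$ at $x_{k_j}$, and all later $u_k$ vanish there. So \eqref{eq:almost} for $k=k_{j+1}$ and $z=x_{k_j}$ gives
$$
\beta_{j+1}\le\beta_j-r_i .
$$
On the other hand, \eqref{eq:almost} for $k=k_1$ and $z=x_{k_n}$ gives
$$
\beta_1\le\beta_n+2R\Lambda+2r_i .
$$
Therefore $(n_i-1)r_i\le2R\Lambda+2r_i$. Since $3r_i=\eps a_i\le\eps\Lambda$, we obtain
$$
n_ir_i\le(2R+\eps)\Lambda .
$$
This also holds for the unused indices, with $n_i=0$. Consequently,
$$
\Lambda^p=C\Big(\frac3\eps\Big)^p\sum_{i=1}^mn_ir_i^p\le C\Big(\frac3\eps\Big)^p(2R+\eps)\,\Lambda\sum_{i=1}^mr_i^{p-1}.
$$
So $\Lambda^{p-1}$ does not exceed the right-hand side of \eqref{eq:small}, whatever $N$ is. But $\Lambda^p\ge N(3r/\eps)^p$. Thus the process stops, and the last $g_k$ satisfies \eqref{eq:good} and \eqref{eq:small}.
\end{proof}

\begin{thm}\label{thm:abstract}
Let $E$ have $(\mathrm A_p)$, and let $(f_t)_{t\in T}$ be a $(p-1)$-null family of admissible functions on a closed bounded set $X\subset E$. Then for generic $g\in E^*$ all the functions $f_t+g$, $t\in T$, are wpmc.
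\end{thm}

\begin{proof}
Let $R>0$ bound the norm on $X$. For $n\in\N$ put
$$
U_n:=\big\{g\in E^*:\ \exists\,\delta>0\ \ \forall t\in T:\ \chi(\Omega_{f_t+g}(\delta))\le1/n\big\}.
$$
If $\|u\|\le\delta/(4R)$, then $\Omega_{f_t+g+u}(\delta/2)\subset\Omega_{f_t+g}(\delta)$. So $U_n$ is open.

Let $g_0\in E^*$. If $(F_i,r_i)$ is a contact cover of $(f_t)$, then $(F_i+g_0,r_i)$ is one of $(f_t+g_0)$. Hence Lemma~\ref{lem:core} provides $g$ of arbitrarily small norm with $g_0+g\in U_n$. So $U_n$ is dense, and $U:=\bigcap_nU_n$ is a dense $G_\delta$ set.

Let $g\in U$ and $t\in T$. A minimizing sequence of $f_t+g$ lies eventually in each $\Omega_{f_t+g}(\delta)$, so it is totally bounded. A subsequence converges in $X$, and its limit is a point of minimum by lower semicontinuity.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main}--\ref{thm:frechet}}\label{sec:proof}

All four counterexamples follow one pattern. Take $t_k,c_k,w_k$ from Lemma~\ref{lem:A}, numbers $\sigma_k\ge1$, and a continuous function $\omega:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. Unless stated otherwise, $\sigma_k=1$. The vectors $w_k+\sigma_ke_k\in\ell_q$ are at mutual distance at least $1$, as one sees from the coordinate with the larger index. So they form a closed discrete set. Put
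$$
\Phi_k(t,y):=A_k(y)+\sigma_ky_k-\omega(\rho(t,t_k)).
$$
For $(t,y)\in T\times D$ and the indices $k_j$ from Lemma~\ref{lem:A}(b), we have
\begin{equation}\label{eq:limit}
\Phi_{k_j}(t,y)\to H(y),\quad\text{provided that $(\sigma_{k_j})$ is bounded}.
\end{equation}
If $\Phi_k(t,y)\ge H(y)$ and $\sigma_k\le K$, then Lemma~\ref{lem:A}(a) gives
$$
\omega(\rho(t,t_k))\le K|y_k|-\big(H(y)-H_{k-1}(y)\big),
$$
and therefore
\begin{equation}\label{eq:trap}
t=t_k,\quad\text{or}\quad k\in J_K(y)\ \text{ and }\ \omega(\rho(t,t_k))\le K|y_k| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $E=\ell_q$, $p=q/(q-1)$ and $d:=p-1=1/(q-1)$. Lemma~\ref{lem:null}(a) and Theorem~\ref{thm:abstract} show that (i) implies (ii), and (ii) clearly implies (iii).

Assume that $\mathcal H^d(T)>0$. Then there is $\mu>0$ such that $\sum(\diam T_i)^d\ge\mu$ for every countable cover $(T_i)$ of $T$. Choose $L$ with $(2/L)^dC_1<\mu$. Let $D$ be the unit ball and $\omega(s):=Ls$. On the closed bounded set $X$ of the points $x_k:=w_k+e_k$ define the Lipschitz family
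$$
f_t(x_k):=c_k+L\rho(t,t_k).
$$
Let $g=-y$ with $\|y\|\le1$, so that $(f_t+g)(x_k)=-\Phi_k(t,y)$. If $f_t+g$ attains its minimum at $x_k$, then $\Phi_k(t,y)\ge H(y)$ by \eqref{eq:limit}. By \eqref{eq:trap}, the set of $t$ for which a minimum exists is covered by countably many points and by the balls with centres $t_k$ and radii $|y_k|/L$, $k\in J_1(y)$. By \eqref{eq:H-sum}, the $d$-th powers of their diameters sum to at most $(2/L)^dC_1<\mu$. So they do not cover $T$, and (iii) fails.

For $E=L_q[0,1]$ put $\bar q:=\max\{q,2\}$. The space has $(\mathrm A_p)$ with $p-1=1/(\bar q-1)$, which gives (i)$\Rightarrow$(ii). It contains an isomorphic copy of $\ell_{\bar q}$, in which we place the above example to get (iii)$\Rightarrow$(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
Again $p-1=1/(q-1)$.

(a) Let $v_1,\dots,v_n$ be a basis of $V$ and $\xi(x):=(v_1(x),\dots,v_n(x))$. Apply Lemma~\ref{lem:null}(b) and Theorem~\ref{thm:abstract} with $T=[-m,m]^n$, and intersect the resulting dense $G_\delta$ sets over $m\in\N$.

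(b) Up to an isomorphism, $E=\R^n\times\ell_q$ and $V=\R^n\times\{0\}\subset\R^n\times\ell_p$. Let $T\subset\R^n$ be a closed Euclidean ball of radius $R$, where $R^n>2^{n/2}C_1$. Let $D$ be the unit ball and $\omega(s):=s^2/2$. On the set $X$ of the points $x_k:=(t_k,w_k+e_k)$ put $f(x_k):=c_k+|t_k|^2/2$. Then
$$
f(x_k)-\la(t,y),x_k\ra=-\Phi_k(t,y)-|t|^2/2 .
$$
Fix $\|y\|\le1$. By \eqref{eq:limit} and \eqref{eq:trap}, those $t\in T$ for which the minimum is attained lie, up to a countable set, in balls of radii $(2|y_k|)^{1/2}$, $k\in J_1(y)$. As $n/2\ge p-1$ and $|y_k|\le1$, the $n$-th powers of these radii sum to at most $2^{n/2}C_1<R^n$. Comparing volumes, we find $t\in T$ for which $f-(t,y)$ has no minimum. For small $g$, the set $g+V$ consists of the functionals $-(t,y)$, $t\in\R^n$, for one such $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nearest}]
(a) The nearest points to $z$ are the minima on $S$ of $\|x\|^2/2-\la z,x\ra$. Apply Theorem~\ref{thm:affine}(a), with $q=2$ and $n=1$, to $f=\|\cdot\|^2/2$ on each nonempty set $\{x\in S:\|x\|\le R\}$, $R\in\N$. For generic $y$, every $z\in y+\R v$ has a nearest point in each of these sets. Taking $R>\|z\|+\dist(z,S)$, we see that $z$ has one in $S$.

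The nearest points to $z$ belong to $\partial h(z)$, where
$$
h(z):=\sup_{x\in S}\big(\la z,x\ra-\|x\|^2/2\big)=\big(\|z\|^2-\dist(z,S)^2\big)/2 .
$$
They also lie on a sphere, which meets a line in at most two points. It remains to apply Lemma~\ref{lem:sard}.

(b) Write the space as the orthogonal sum $\R^2\oplus\ell_2$, with $V=\R^2$. Let $p=2$, $T=\R^2$, $D=\ell_2$ and $\omega(s):=s^2/2$. From $A_k(w_k)\le H(w_k)\le\|w_k\|^2/2$ we get $2c_k\ge\|w_k\|^2$. So we can set
$$
\sigma_k:=\big(1+2c_k-\|w_k\|^2\big)^{1/2}\ge1,\qquad x_k:=(t_k,w_k+\sigma_ke_k),
$$
and $S:=\{x_k:k\in\N\}$. Expanding the square gives
$$
\|(t,y)-x_k\|^2=1+\|y\|^2-2\Phi_k(t,y).
$$
Along the indices $k_j$ of Lemma~\ref{lem:A}(b), both $w_{k_j}$ and $A_{k_j}(y)$ are bounded. Hence so are $c_{k_j}$ and $\sigma_{k_j}$, and \eqref{eq:limit} applies. Thus, if $x_k$ is nearest to $(t,y)$, then $\Phi_k(t,y)\ge H(y)\ge0$. In particular $(\sigma_k-y_k)^2\le1+\|y\|^2$, so $\sigma_k\le K:=1+2\|y\|$.

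For fixed $y$, \eqref{eq:trap} now shows that all $t$ for which $(t,y)$ has a nearest point lie, up to a countable set, in discs of total area
$$
\sum_{k\in J_K(y)}2\pi K|y_k|\le2\pi KC_K .\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frechet}]
(a) Here $q<3$, so Theorem~\ref{thm:affine}(a) applies with $n=1$. The Fenchel conjugate $h^*$ is admissible on the ball $X_R:=\{x\in\ell_q:\|x\|\le R\}$ for all large $R\in\N$. Hence a generic $y$ satisfies the conclusion of Lemma~\ref{lem:sard}, and is such that $h^*-z$ is wpmc on $X_R$ for all $z\in y+\R v$ and all these $R$.

Let $z\in y+\R v$ be such that $\partial h(z)=\{x\}$, and take $R$ larger than a Lipschitz constant of $h$ near $z$. If $z_j\to z$ and $x_j\in\partial h(z_j)$, then eventually $x_j\in X_R$, and
$$
h^*(x_j)-\la z,x_j\ra=-h(z_j)+\la z_j-z,x_j\ra\to-h(z).
$$
So $(x_j)$ is a minimizing sequence for $h^*-z$, whose only point of minimum is $x$. Thus $x_j\to x$ in norm. This continuity of $\partial h$ at $z$ implies that $h$ is Fr\'echet differentiable at $z$.

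(b) Up to an isomorphism, the space is $\R\times\ell_p$ and $v=(1,0)$. Let $T=\R$, $D=\ell_p$, $\omega(s):=s^2/2$ and
$$
h(t,y):=\sup_k\big(t^2/2+\Phi_k(t,y)\big).
$$
This is a supremum of affine functions with linear parts $x_k:=(t_k,w_k+e_k)$, and $h(t,y)\le t^2/2+H(y)+\|y\|$. So $h$ is convex and continuous.

Fix $y$. Since $p-1\le1/2$, \eqref{eq:H-sum} gives $\sum_{k\in J_1(y)}|y_k|^{1/2}<\infty$. By \eqref{eq:trap}, for $t$ outside a set of finite length we have $\Phi_k(t,y)<H(y)$ for all $k$. For such $t$, \eqref{eq:limit} shows that $x_{k_j}$ is an $\eps_j$-subgradient of $h$ at $(t,y)$, with $\eps_j\to0$. If $h$ were Fr\'echet differentiable at $(t,y)$, these $\eps_j$-subgradients would converge in norm to the derivative (\v Smulyan's criterion). This is impossible, as their mutual distances are at least $1$.
\end{proof}

\begin{rem}
The theorem of~\cite{TZ1} holds for an arbitrary perturbation space. In that generality not even its existence statement extends to the parameter set $[0,1]$. To see this, take $q=2$ and $T=[0,1]$ in the proof of Theorem~\ref{thm:main}. Fix $K\ge1+\sup_k\|w_k\|$, choose $\sigma_k\in[1,K]$ so that all $x_k:=w_k+\sigma_ke_k$ have norm $K$, and take $L>2KC_K$. Extend $f_t$ by $+\infty$ to the sphere of radius $K$. As before, for each $\|g\|\le1$ some $f_t+g$ has no minimum. Yet the linear functionals form a perturbation space on this sphere in the sense of~\cite{TZ1}, because $g=-\eps\la x,\cdot\ra/K$ satisfies $g(z)-g(x)=\eps\|z-x\|^2/(2K)$ there.
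\end{rem}

\end{document}
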